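\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{Optimal Moment Estimation using Several Weighted Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The total weight of $n$ elements can be estimated from $\Theta(n^{1/2})$ proportional samples, and from $\Theta(n^{1/3})$ samples once a uniform sampler is added. We ask what a third sampler, or a $k$-th, is worth. An $s$-sampler returns an element $a$ with probability proportional to $w(a)^s$, and the goal is to estimate $S_t=\sum_a w(a)^t$ within a factor $1\pm\eps$. For positive weights and $k\le\ln(\eps^2n)$ adaptively chosen exponents, we prove that the sample complexity is
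\[
\Theta\Big(\frac{k^2}{\eps^2}\,(\eps^2n)^{1/(k+1)}\Big),
\]
with absolute constants, and that further exponents do not help. The known bounds for proportional and hybrid sampling are the first two terms of this sequence. We also determine the sample complexity, whenever it is sublinear, for every finite set of exponents fixed in advance and every $t>0$. In particular, hybrid sampling estimates every moment with sublinearly many samples, including the moments $t\le1/2$, for which neither of its two samplers does so alone.
\end{abstract}

\section{Introduction}

Consider a set $A$ of $n$ elements with weights $w:A\to[0,\infty)$, not all zero. Its $t$-th moment is $S_t=\sum_{a\in A}w(a)^t$. An algorithm knows $n$ and learns about the weights only through samples. Two kinds of samples are standard. A uniform sample ignores the weights, and a proportional sample is drawn with probability $w(a)/S_1$. Access to both is called {\it hybrid sampling}. The two belong to a one-parameter family.

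\begin{defn}
For $s\ge0$, the {\em $s$-sampler} returns the pair $(a,w(a))$ with probability $p_s(a)=w(a)^s/S_s$, where $0^0=1$. We call $s$ its {\em exponent}. An algorithm computes an {\em $\eps$-estimate} of $S_t$ if, on every input, its output lies in $[(1-\eps)S_t,(1+\eps)S_t]$ with probability at least $2/3$. Its sample complexity is the largest total number of samples that it draws.
\end{defn}

Motwani, Panigrahy and Xu \cite{MPX} introduced the problem for $t=1$. Beretta and T\v{e}tek \cite{BT} showed that it takes $\Theta(\sqrt n/\eps)$ proportional samples and $\Theta(n^{1/3}/\eps^{4/3})$ hybrid samples. Bhattacharya and Pradhan \cite{BP} studied general $t$. They showed that proportional sampling needs $\Omega(n)$ samples for $t\le1/2$, and argued that adding uniform samples does not help for $t>1$. To motivate their moment-density parameter, they also remarked that a $t$-sampler would reduce moment estimation to sum estimation.

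That remark treats the exponent as something one might choose, which suggests a question. {\it How many samples does moment estimation need when several exponents are available, and which exponents should be used?} Each exponent may require its own index over the data or its own Markov chain, so the number of exponents is a resource separate from the number of samples. We answer the question both for exponents chosen during the run and for exponents fixed in advance.

\subsection{Our contributions}

Throughout, $0<\eps\le1/10$ and
\[
N=\eps^2n
\]
is at least a sufficiently large absolute constant. (Our lower bounds are already linear in $n$ when $N$ is constant.)

\subsubsection{Moment estimation using adaptively chosen samplers}

An algorithm {\it uses $k$ exponents} if each of its runs calls at most $k$ distinct samplers. It may choose each exponent from everything seen so far, and may return to earlier ones.

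\begin{thm}\label{thm:main}
Let $t>0$, $k\ge1$ and $\kappa=\min\{k,\lfloor\ln N\rfloor\}$. On inputs with positive weights, the optimal sample complexity of an $\eps$-estimate of $S_t$ using $k$ exponents is
\[
\Theta\Big(\frac{\kappa^2N^{1/(\kappa+1)}}{\eps^2}\Big).
\]
The hidden constants are absolute.
\end{thm}

For $k=1,2,3,4$ the bounds are
\[
\frac{n^{1/2}}{\eps},\qquad\frac{n^{1/3}}{\eps^{4/3}},\qquad\frac{n^{1/4}}{\eps^{3/2}},\qquad\frac{n^{1/5}}{\eps^{8/5}}.
\]
With no limit on the number of exponents the bound is $\Theta(\eps^{-2}\ln^2N)$. The algorithm needs no bound on the range of the weights. Positivity is necessary, since on weights in $\{0,1\}$ all positive exponents give the same sampler.

\subsubsection{Moment estimation using a fixed set of samplers}

Let $\Sigma\subset[0,\infty)$ be a finite nonempty set of exponents. Let $s_-$ be its largest member below $t$ and $s_+$ its smallest member above $t$. Whenever these exist, put
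\[
\alpha=1-\frac{s_-}{t},\qquad\beta=\frac{s_+}{t}-1,\qquad\frac1\gamma=\frac1\alpha+\frac1\beta.
\]
Define
\[
V=\begin{cases}1&t\in\Sigma,\\ N^\alpha&t>\max\Sigma,\\ n^\beta&t<\min\Sigma,\\ \min\{N^\alpha,n^\gamma\}&\text{otherwise,}\end{cases}
\qquad\qquad
\nu=\begin{cases}1/3&0\in\Sigma,\\ 1/2&0\notin\Sigma.\end{cases}
\]

\begin{thm}\label{thm:fixed}
If $V<N$, the optimal sample complexity of an $\eps$-estimate of $S_t$ using the samplers in $\Sigma$ is $\Theta((N^\nu+V)/\eps^2)$. If $V\ge N$, it is $\Omega(n)$. The constants depend only on $\Sigma$ and $t$, and the bounds hold whether or not zero weights are allowed.
\end{thm}

For constant $\eps$, a sampler below $t$ gives the term $n^\alpha$ and a sampler above $t$ gives the term $n^\beta$. Together they give $n^\gamma$, which is polynomially smaller than both. Taking $\Sigma=\{0,1\}$ yields the following.

\begin{cor}\label{cor:hybrid}
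The optimal sample complexity of an $\eps$-estimate of $S_t$ using hybrid sampling is
\[
\Theta\Big(\frac{n^{1/3}}{\eps^{4/3}}+\frac{n^{1-t}}{\eps^2}\Big)\ \text{ for }0<t<1\text{ and }\eps>n^{-t/2},
\qquad
\Theta\Big(\frac{n^{1/3}}{\eps^{4/3}}+\frac{n^{1-1/t}}{\eps^{2/t}}\Big)\ \text{ for }t\ge1.
\]
\end{cor}

\paragraph*{Significance and comparison with earlier results}
\begin{itemize}
\item {\bf Adaptive exponents.} For $k=1,2$, Theorem \ref{thm:main} shows that the bounds of \cite{BT} cannot be improved by any other choice of one or two exponents. Every further exponent gives a polynomial gain while $k$ is constant. For constant $\eps$, polylogarithmically many samples suffice exactly when $k=\Omega(\log n/\log\log n)$. We know of no earlier lower bound, valid for all algorithms, in terms of the number of exponents.

\item {\bf Hybrid sampling.} For constant $\eps$, the hybrid complexity is $\Theta(n^{\max\{1-t,\,1/3,\,1-1/t\}})$. Uniform samples therefore remove the barrier at $t\le1/2$ found in \cite{BP}. They give a polynomial gain over proportional sampling for every $0<t<2$, so the conclusion of \cite{BP} that they give no gain holds exactly for $t\ge2$.

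\item {\bf Choosing samplers for many moments.} Between consecutive positive exponents $s<s'$, the largest value of $\gamma$ is $(\sqrt{s'}-\sqrt s)/(\sqrt{s'}+\sqrt s)$, attained at $t=\sqrt{ss'}$. For constant $\eps$, all moments in $[s,s']$ thus cost $O(n^{1/2})$ exactly when $s'\le9s$. With a uniform sampler they all cost $O(n^{1/3})$ exactly when $s'\le4s$. For example, $\Sigma=\{0,1,4\}$ gives $\Theta(n^{1/3})$ for every $t\in[2/3,6]$.

\item {\bf A single sampler.} We include this case of Theorem \ref{thm:fixed} for completeness. For $\Sigma=\{1\}$ and integer $t\ge2$, the rate $n^{1-1/t}/\eps^{2/t}$ is due to Fan and Shin \cite{FS}. They pointed out that it contradicts the dependence on $\eps$ in the lower bound stated in \cite{BP}. We do not use that lower bound.
\end{itemize}

\subsection{Techniques}

Take $t=1$ and rescale so that the median weight of a proportional sample is $1$. If $S_1$ is now small, a third of the mass lies on few elements, and collisions determine $S_1$. If $S_1$ is large, it is not far from the known value $S_0=n$, and $k-1$ annealing steps lead from one to the other. We anneal only on elements of weight at most $1$. This makes every averaged quantity bounded, so each new exponent can be chosen correctly before its sampler is ever called.

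The lower bound is the main technical part. We arrange the weights in widely separated levels, so that $S_1$ is essentially $n$ times a product of biases of coins. A sampler flips consecutive coins, from a starting point set by its exponent, until it sees tails. One exponent must be spent on excluding a single very heavy element, and that exponent flips no coins. We place the unknown biases so that any $k-1$ starting points leave $\Omega(k)$ of them far away. A martingale argument shows that these biases remain uncertain even if the starting points are chosen adaptively.

\subsection{Related Works}

Aliakbarpour et al.\ \cite{ABGPRY} used proportional samples to count stars. Bhattacharya, Mondal and Pradhan \cite{BMP} and Fan and Shin \cite{FS} give refined bounds for a single proportional sampler. Cohen, Geri and Pagh \cite{CGP} bound the overhead of emulating one power sampler by another. Our collision statistic comes from \cite{BT}, whose hybrid algorithm also chooses between collisions and a comparison with $n$. Our algorithm for fixed $\Sigma$ is a Horvitz--Thompson estimator \cite{HT}, as in \cite{FS}, applied to pooled samples, as in multiple importance sampling \cite{VG}.

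The $s$-sampler is a Gibbs sampler at inverse temperature $s$, and $S_s$ is its partition function. The adaptive product estimator in Section \ref{sec:upper} follows simulated annealing \cite{SVV} and adaptive multilevel splitting \cite{CG}. With unboundedly many temperatures, the method of Huber and Schott \cite{HS} estimates a ratio $e^q$ from $O(q^2/\eps^2)$ samples. Sharper bounds are known in terms of the range of the energies \cite{Kol,HK,GLYYZ}, also for few rounds of adaptivity \cite{HKLYZ}. Those results do not limit the number of distinct temperatures. There are also lower bounds on the length of cooling schedules \cite{SVV,WFS}, the latter using very small energy gaps. They concern schedules whose consecutive distributions overlap, whereas ours covers every algorithm, including those that use collisions.

\section{Preliminaries}

We use the following two results. In the first, taking medians raises the success probability to any constant below $1$.

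\begin{fact}[\cite{BT}]\label{fact:bt}
When $n$ is known, an $\eps$-estimate of $S_1$ can be computed from $O(\sqrt n/\eps)=O(N^{1/2}/\eps^2)$ proportional samples, or from $O(n^{1/3}/\eps^{4/3})=O(N^{1/3}/\eps^2)$ hybrid samples.
\end{fact}

\begin{fact}[Kolmogorov--Rogozin \cite{Rog}]\label{fact:kr}
Consider a sum of independent $\pm1$ variables, at least $r\ge1$ of which have mean in $[-1/2,1/2]$. It takes each value with probability $O(r^{-1/2})$.
\end{fact}

Our hard inputs are described by {\it profiles}. A profile has classes $i=0,1,\dots$ with distinct weights $v_i$ and sizes $n_i$ summing to $n$. The elements are assigned to classes by a uniformly random permutation. Suppose that $d_i$ distinct elements of class $i$ have been seen. By symmetry, given the history, the next $s$-sample is generated in two stages.
\begin{enumerate}
\item Choose class $i$ with probability $P_i=n_iv_i^s/S_s$.
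\item With probability $d_i/n_i$, repeat a uniformly random seen element of that class. Otherwise return a uniformly random unseen element, with weight $v_i$.
\end{enumerate}
We also consider artificial oracles of this form, in which the class law of the first stage need not match the sizes used in the second.

\begin{lem}\label{lem:kl}
Consider two such oracles, with class laws $P,P'$ and sizes $n_i,n_i'$. Suppose that $d_i\le n_i'/2$ whenever $n_i\ne n_i'$. The Kullback--Leibler divergence of the first oracle's next answer from the second's is at most
\[
\chi^2(P\,\|\,P')+2\sum_iP_i\,\frac{d_i}{n_i'}\Big(\frac{n_i'}{n_i}-1\Big)^2.
\]
\end{lem}
\begin{proof}
Apply the chain rule to the two stages, and bound each divergence by the $\chi^2$-divergence. For class $i$, put $x=d_i/n_i$ and $y=d_i/n_i'$. The second stage contributes $0$ if $x=y$. Otherwise it contributes at most
$\frac{(x-y)^2}{y(1-y)}=\frac{y}{1-y}(n_i'/n_i-1)^2$, and $y\le1/2$.
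\end{proof}

If each of $m$ answers has divergence at most $\lambda$, the chain rule and Pinsker's inequality bound the total variation distance between the two runs by $\sqrt{m\lambda/2}$. This holds for every adaptive algorithm.

\section{Estimation of Moments using $k$ Adaptive Samplers}\label{sec:upper}

Replacing $w$ by $w^t$ and each exponent $s$ by $s/t$ reduces Theorem \ref{thm:main} to $t=1$. In this section and the next, we assume $t=1$ and write $W=S_1$. The upper bound in Theorem \ref{thm:main} is the following result with $\kappa$ in place of $k$.

\begin{thm}\label{thm:upper}
For every $k\ge1$, there is an algorithm that uses $k$ exponents and computes an $\eps$-estimate of $W$, on inputs with positive weights, from $O(k^2N^{1/(k+1)}/\eps^2)$ samples.
\end{thm}

For $k=1$ this is Fact \ref{fact:bt}, so let $k\ge2$. Let $C$ be a sufficiently large odd constant, and put
\[
R=N^{1/(k+1)},\qquad K=\frac{R^2}{\eps^2}=\frac{n}{R^{k-1}},\qquad\tau=\frac1{25R},\qquad m=\Big\lceil\frac{CR}{\eps^2}\Big\rceil.
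\]

\begin{algorithm}[H]
\caption{Sum estimation using $k$ exponents}\label{alg}
\begin{algorithmic}[1]
\State Let $\theta$ be the median weight of $C$ samples from $p_1$. From now on divide all weights by $\theta$.
\State Write $A_-=\{a:w(a)\le1\}$ and $A_+=\{a:w(a)\ge1\}$.
\State Draw $a_1,\dots,a_m$ from $p_1$. Let $\hat f_-$ and $\hat f_+$ be the fractions in $A_-$ and $A_+$.
\State Set $Y=\binom m2^{-1}\sum_{i<j}Y_{ij}$, where $Y_{ij}=\mathbf 1[a_i=a_j\in A_+]/w(a_i)$.
\State {\bf if} $Y\ge1/K$ {\bf then return} $\theta\hat f_+/Y$.\label{line:coll}
\State Draw $m$ samples from $p_0$. Let $\hat u$ be the fraction in $A_-$. Set $s_0=0$.
\For{$i=0$ to $k-2$}
\State By rejection, draw two batches of $km$ samples from $p_{s_i}$ conditioned on $A_-$.
\State Let $s_{i+1}$ be the largest $s\in[s_i,1]$ for which $w(a)^{s-s_i}$ has average at least $\tau$ on the first batch.
\State Let $\hat r_i$ be the average of $w(a)^{s_{i+1}-s_i}$ on the second batch.
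\EndFor
\State {\bf return} $\theta\,n\,\hat u\,\hat r_0\cdots\hat r_{k-2}/\hat f_-$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} calls only the exponents $1,s_0,\dots,s_{k-2}$. Rescaling changes no sampler, so we analyze it in the rescaled units, where $\theta=1$.

Put $f_\pm=p_1(A_\pm)$. The elements $a$ with $p_1(\{b:w(b)\le w(a)\})<1/3$ have total probability below $1/3$. By a Chernoff bound they are unlikely to make up half of the first $C$ samples. The same holds at the upper end. Hence $f_-,f_+\ge1/3$ with probability at least $0.99$, and we condition on this event.

Lowering $s$ cannot decrease $w(a)^s$ on $A_-$ or increase it elsewhere. Therefore
\begin{equation}\label{eq:reject}
p_s(A_-)\ge f_-\ge1/3\qquad(0\le s\le1).
\end{equation}
Call an estimate {\it accurate} if it is within a factor $1\pm\eps/10$ of its target. By Chebyshev's inequality, each of $\hat f_-$, $\hat f_+$ and $\hat u$ is accurate with probability at least $0.99$.

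\begin{claim}\label{claim:coll}
With probability at least $0.99$, either $Y\ge1/K$ and $Y$ is an accurate estimate of $f_+/W$, or $Y<1/K$ and $W\ge K/4$.
\end{claim}
\begin{proof}
Since $|A_+|\le W$, direct calculation gives
\[
\EE[Y_{12}]=\frac{f_+}{W},\qquad\EE[Y_{12}^2]=\frac{|A_+|}{W^2}\le\frac1W,\qquad\EE[Y_{12}Y_{13}]=\frac{f_+}{W^2}.
\]
Terms with disjoint indices are independent, so
\[
\var[Y]\le\frac4{m^2W}+\frac4{mW^2},\qquad\frac{\var[Y]}{\EE[Y]^2}\le36\Big(\frac W{m^2}+\frac1m\Big).
\]
Suppose that $W\le100K$. As $m^2\ge C^2K/\eps^2$, the last bound is $O(\eps^2/C)$, and $Y$ is accurate with probability at least $0.99$. An accurate $Y$ is at least $1/(4W)$, so $Y<1/K$ then implies $W\ge K/4$. If instead $W>100K$, Markov's inequality gives $\Pr[Y\ge1/K]\le0.01$.
\end{proof}

In the first case of the claim, line \ref{line:coll} returns a correct answer. From now on assume the second case. Define
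\[
Z(s)=\sum_{a\in A_-}w(a)^s,\qquad r_i=\frac{Z(s_{i+1})}{Z(s_i)}.
\]
The function $Z$ is nonincreasing, and it is continuous on $[0,1]$ because the weights are positive. Also
\begin{equation}\label{eq:ratio}
\frac{Z(1)}{Z(0)}\ge\frac{f_-W}{n}\ge\frac1{12R^{k-1}}.
\end{equation}

\begin{claim}\label{claim:schedule}
With probability at least $0.99$, we have $s_{k-1}=1$ and $r_i\ge\tau/2$ for all $i$.
\end{claim}
\begin{proof}
Fix $i$ and $s_i$. For $s\in[s_i,1]$, let $g(s)$ be the first-batch average of $w(a)^{s-s_i}$. It is nonincreasing in $s$. It averages $km$ independent variables in $[0,1]$ with mean $r(s)=Z(s)/Z(s_i)$. We apply a Chernoff bound at two points, each with failure probability $e^{-\Omega(km\tau)}=e^{-\Omega(Ck)}$.

First, if $r(1)<\tau/2$, choose $s'$ with $r(s')=\tau/2$. Then $g(s')<\tau$, so $s_{i+1}<s'$ and $r_i\ge\tau/2$. If $r(1)\ge\tau/2$, the same conclusion is immediate.

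Second, let $s''$ be the largest $s\in[s_i,1]$ with $r(s)\ge2\tau$. Then $g(s'')\ge\tau$, so $s_{i+1}\ge s''$. Hence $s_{i+1}=1$ or $r_i\le2\tau$.

A union bound makes these statements hold for all $i$. If $s_{k-1}<1$, they give
$Z(1)/Z(0)\le(2\tau)^{k-1}=(12.5R)^{-(k-1)}$, contradicting \eqref{eq:ratio}.
\end{proof}

\paragraph{Correctness and sample complexity}
Condition on exponents satisfying Claim \ref{claim:schedule}. They depend only on the first batches. Thus the $\hat r_i$ are independent, with $\EE[\hat r_i]=r_i$ and
\[
\frac{\EE[\hat r_i^2]}{r_i^2}\le1+\frac1{kmr_i}\le1+\frac{50\eps^2}{Ck}.
\]
Their product has mean $Z(1)/Z(0)$ and relative variance $O(\eps^2/C)$, so it is accurate with probability at least $0.99$. Since $n\hat u$ estimates $Z(0)$ and $Z(1)=f_-W$, the output lies in $(1\pm\eps)W$.

By \eqref{eq:reject}, the expected number of samples is $O(k^2m)$. Aborting at a sufficiently large multiple of $k^2m$ adds at most $0.01$ to the failure probability. The total failure probability is below $0.1$, which proves Theorem \ref{thm:upper}. \qed

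\section{Lower Bound for Moment Estimation using $k$ Adaptive Samplers}\label{sec:lower}

\begin{thm}\label{thm:lower}
There are absolute constants $h_0\in\mathbb N$ and $c>0$ with the following property. Let $k\ge1$ and $\ell\ge0$ be integers, let $h=h_0k$, and suppose that
\[
(k+1)\ell+5h\le\ln N.
\]
Any algorithm that uses $k$ exponents and computes an $\eps$-estimate of $W$ on inputs with positive weights needs more than $ck^2e^\ell/\eps^2$ samples. If $\ell=0$, this holds however many exponents the algorithm uses.
\end{thm}

This implies the lower bound in Theorem \ref{thm:main}. If $k+1\le(\ln N)/(5h_0)$, take $\ell=\lfloor(\ln N)/(k+1)\rfloor-5h_0$. Otherwise $\kappa=\Theta(\ln N)$, and the claimed bound has order $\eps^{-2}\ln^2N$. It then follows by taking $\ell=0$ and $\lfloor(\ln N)/(5h_0)\rfloor$ in place of $k$.

To prove Theorem \ref{thm:lower}, suppose that a correct algorithm draws $m\le ck^2e^\ell/\eps^2$ samples. We take $h_0\ge16$ and $c\le1$. Hidden constants in the proof depend on neither. Put
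\[
L=(k-1)\ell+h,\qquad\eta=\eps/\sqrt k,\qquad B=e^{2\ell+3h}/\eps^2.
\]
The hypothesis and the bound $m/B\le ck^2e^{-\ell-3h}$ give
\begin{equation}\label{eq:params}
ne^{-L-h}\ge B,\qquad m\le\frac B2,\qquad\frac{(L+2)m}{B}=O(c),\qquad\frac{m^2\eps^2e^{2h}}{B}=O(c^2).
\end{equation}

\subsection{The hard instances}

Let
\[
J=\bigcup_{r=0}^{k-1}\{r\ell+1,\dots,r\ell+h\}\subseteq\{1,\dots,L\}.
\]
Choose independent uniform signs $\xi_i\in\{-1,1\}$ for $i\in J$, and set $\xi_i=0$ otherwise. For $0\le i\le L$, define
\[
y_i=i+\eta\sum_{j\le i}\xi_j,\qquad T_i=ne^{-y_i},\qquad\Delta_i=n^{4(L-i)},
\]
and put $T_{L+1}=0$. The profile has classes $0,\dots,L$, with
\[
n_i=\lceil T_i\rceil-\lceil T_{i+1}\rceil,\qquad v_i=2^{-\Delta_i}\ \ (i<L),\qquad v_L=1.
\]
The sizes sum to $n$, and $T_L\le W\le T_L+2$.

Call $\xi$ {\it good} if $|y_i-i|\le10\eps\sqrt h$ for all $i$. Note that $10\eps\sqrt h\le\sqrt h\le h/4$. Since $\eta^2|J|\le\eps^2h$, Kolmogorov's maximal inequality shows that $\xi$ is good with probability at least $0.99$.

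Let $\bar n_i$ be the sizes obtained when all $\xi_j$ are zero. For good $\xi$,
\begin{equation}\label{eq:sizes}
T_L\ge2B,\qquad n_i,\bar n_i\ge B,\qquad|\bar n_i/n_i-1|=O(\eps e^h).
\end{equation}
The first bound follows from \eqref{eq:params}. The second holds because $T_i-T_{i+1}\ge T_L$ and rounding changes a size by less than $1$. For the third, setting the signs to zero changes $\ln(T_i-T_{i+1})$ by at most $10\eps\sqrt h+O(\eta)$, and rounding contributes a factor $1+O(1/B)$.

For good $\xi$, a correct output $\widehat W$ satisfies
\begin{equation}\label{eq:window}
|\ln\widehat W-\ln T_L|\le2\eps.
\end{equation}

\subsection{One exponent must be high}

Call an exponent {\it low} if $s\le n^{-3}$, and {\it high} otherwise.

\begin{claim}\label{claim:high}
For good $\xi$, the probability that the algorithm is correct and uses no high exponent is at most $1/3+O(c)$.
\end{claim}
\begin{proof}
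Fix the assignment of elements to classes. Form a second input by raising the weight of one element $z$ of class $L$ to $2n$. The first sum is at most $n$ and the second is at least $2n$, so no output is correct for both.

For a low exponent, $(2n)^s\le2$. Its sampler therefore returns $z$ with probability $O(1/B)$ on either input. Conditioned on not returning $z$, it has the same law on both. We can thus couple the runs so that, except with probability $O(m/B)=O(c)$, they agree unless a high exponent is requested. If they agree to the end and the first is correct, the second is wrong. The latter has probability at most $1/3$.
\end{proof}

\subsection{Replacing the samplers by coins}

The {\it position} of a low exponent $s$ is the least $j\in\{1,\dots,L\}$ with $s\Delta_j\le n^{-3}$. Then
\begin{equation}\label{eq:step}
1-n^{-3}\le v_i^s\le1\quad(i\ge j),\qquad v_i^s\le2^{-n}\quad(i\le j-2).
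\end{equation}
For a high exponent, $v_i^s\le2^{-n}$ for all $i<L$.

For $1\le i\le L$, let coin $i$ show heads with probability $T_i/T_{i-1}=e^{-1-\eta\xi_i}$. The {\it coin oracle} chooses a class as follows.
\begin{itemize}
\item For a high exponent, it chooses class $L$.
\item For a low exponent $s$ at position $j$, it flips coins $j,j+1,\dots,L$ until the first tails. For the first flip only, the odds of tails are multiplied by $v_{j-1}^s$. It chooses class $i-1$ if coin $i$ shows tails, and class $L$ if no coin does.
\end{itemize}
Its second stage uses the sizes $\bar n_i$, and so does not depend on $\xi$.

\begin{claim}\label{claim:coins}
For good $\xi$, the runs with the true oracle and with the coin oracle have total variation distance $O(c)$.
\end{claim}
\begin{proof}
First replace $n_i$ by $\bar n_i$ in the second stage only. By Lemma \ref{lem:kl} and \eqref{eq:sizes}, each answer has divergence $O(m\eps^2e^{2h}/B)$. By \eqref{eq:params}, the runs are at distance $O(c)$.

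Next replace the first stage. At position $j$, the coin oracle chooses class $i$ with probability proportional to $(T_i-T_{i+1})u_i$, where $u_i=1$ for $i\ge j$, $u_{j-1}=v_{j-1}^s$, and $u_i=0$ for $i\le j-2$. These masses sum to at least $T_L\ge B$. By \eqref{eq:step}, their $\ell_1$-distance from the true masses $n_iv_i^s$ is at most
\[
(L+1)+n\cdot n^{-3}+n2^{-n}\le L+2.
\]
The two class laws are therefore at distance at most $(L+2)/B$. The same bound holds for a high exponent. Summing over $m$ samples and using \eqref{eq:params} proves the claim.
\end{proof}

\subsection{Many coins remain unknown}

We now run the algorithm with the coin oracle and random $\xi$. Consider an observer who sees all coin flips and all randomness of the algorithm and of the second stage. We also reveal some signs to the observer. Before answering a request at position $j$, we reveal $\xi_i$ for $i=j,j+1,\dots$, as long as $i\le L$ and
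\begin{equation}\label{eq:reveal}
y_{i-1}-y_{j-1}\le\ell-2.
\end{equation}
Whether \eqref{eq:reveal} holds is determined by signs already revealed.

Thus the choice of the next flip or revelation is always determined by earlier observations, and the law of its outcome depends on at most one sign. The likelihood of the observations is then a product of functions of single signs. Consequently, {\it the signs remain independent given the observations}.

\begin{claim}\label{claim:cover}
If $\xi$ is good and the run uses a high exponent, at least $h/2.2$ indices in $J$ are never revealed.
\end{claim}
\begin{proof}
If $\ell=0$, nothing is revealed and $|J|=h$. Otherwise the run uses at most $k-1$ low exponents. Associate with index $i$ the segment $[y_{i-1},y_i]$, of length at most $1.1$. By \eqref{eq:reveal}, the segments of all revealed indices lie in a union of $k-1$ intervals of length $\ell$. Let
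\[
U=\bigcup_{r=0}^{k-1}\big(r\ell+h/4,\ r\ell+3h/4\big).
\]
If $\ell\ge h/2$, then $U$ has measure $kh/2$ and meets any interval of length $\ell$ in measure at most $h/2$. If $\ell<h/2$, then $U$ is an interval of length $(k-1)\ell+h/2$. In both cases the $k-1$ intervals miss a part of $U$ of measure at least $h/2$.

Since $|y_i-i|\le h/4$, we have $U\subseteq[0,y_L]$. For the same reason, a segment meeting $(r\ell+h/4,r\ell+3h/4)$ has an index $i$ with $r\ell<i<r\ell+h+1$, so $i\in J$. The missed part of $U$ is therefore covered by segments of unrevealed indices in $J$. This takes at least $h/2.2$ segments.
\end{proof}

\begin{claim}\label{claim:mart}
With probability $1-O(c)$, at most $h/8$ unrevealed signs have final posterior mean outside $[-1/2,1/2]$.
\end{claim}
\begin{proof}
We first show that a request flips $O(e^{-\ell})$ unrevealed coins in expectation, for every $\xi$. Each flip after the first shows heads with probability below $1/2$, which settles the case $\ell<2$. For $\ell\ge2$, consider a request at position $j$, and let $i>j$ be the first index violating \eqref{eq:reveal}, if there is one. The request reaches coin $i$ with probability at most $e^{-(y_{i-1}-y_j)}\le e^{-\ell+3.1}$. It then makes $O(1)$ more flips in expectation.

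For $i\in J$, the two values of $\xi_i$ give log-odds for coin $i$ that differ by $O(\eta)$. Multiplying the odds by a known number preserves this difference. Each outcome of a flip therefore has likelihood ratio $e^{O(\eta)}$, and changes the posterior mean of $\xi_i$ by $O(\eta)$.

Let $M_i$ be the sum of the changes caused by flips of coin $i$ while $\xi_i$ is unrevealed. These changes are martingale differences, so
\[
\EE\Big[\sum_{i\in J}M_i^2\Big]=O(\eta^2me^{-\ell})=O(ck).
\]
By Markov's inequality, $\sum_iM_i^2\le h/32$ with probability $1-O(c)$. In that event at most $h/8$ indices have $|M_i|>1/2$. For a sign that is never revealed, $M_i$ is its final posterior mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal F$ be the event that at least $h/4$ signs in $J$ have final posterior mean in $[-1/2,1/2]$. Both $\mathcal F$ and $\widehat W$ are determined by the observations. Since
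\[
\ln T_L=\ln n-L-\eta\sum_i\xi_i,
\]
condition \eqref{eq:window} allows at most $4\eps/\eta+1\le5\sqrt k$ values of $\sum_i\xi_i$. By posterior independence and Fact \ref{fact:kr}, the probability that both $\mathcal F$ and \eqref{eq:window} hold is $O(\sqrt{k/h})=O(h_0^{-1/2})$.

We have $h/2.2-h/8\ge h/4$. So by Claims \ref{claim:cover} and \ref{claim:mart}, the probability that $\xi$ is good, a high exponent is used and $\mathcal F$ fails is $O(c)$. Hence the probability that $\xi$ is good, a high exponent is used and \eqref{eq:window} holds is $O(c+h_0^{-1/2})$. Claim \ref{claim:coins} transfers this bound to the true oracle.

Adding the probability that $\xi$ is not good and the bound of Claim \ref{claim:high}, the algorithm succeeds with probability at most
\[
0.01+\tfrac13+O(c+h_0^{-1/2}).
\]
This is below $2/3$ for large $h_0$ and small $c$, a contradiction.
\end{proof}

\section{Estimation of Moments using a Fixed Set of Samplers}\label{sec:fixed}

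We prove the two halves of Theorem \ref{thm:fixed}. Constants in this section may depend on $\Sigma$ and $t$.

\subsection{Upper bound}

\begin{thm}
If $V<N$, an $\eps$-estimate of $S_t$ can be computed from $O((N^\nu+V)/\eps^2)$ samples with exponents in $\Sigma$.
\end{thm}
\begin{proof}
For each positive $s\in\Sigma$, Fact \ref{fact:bt} applied to the weights $w^s$ estimates $S_s$ from $O(N^\nu/\eps^2)$ samples. The value $S_0=n$ is known. This settles the case $t\in\Sigma$.

Otherwise let $\Sigma'$ consist of whichever of $s_-,s_+$ exist. Estimate $S_s$ for $s\in\Sigma'$ within a factor $1\pm\eps/10$, with total failure probability at most $0.1$. Put $m=CV/\eps^2$ for a large constant $C$, and draw $\mathrm{Poisson}(m)$ samples from each sampler in $\Sigma'$. The elements appear independently, element $a$ with probability $1-e^{-\lambda_a}$, where $\lambda_a=m\sum_{s\in\Sigma'}p_s(a)$. Define
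\[
X=\sum_{a\text{ appears}}\frac{w(a)^t}{1-e^{-\lambda_a}},\qquad q_a=\frac{w(a)^t}{S_t}.
\]
Then
\[
\EE[X]=S_t,\qquad\frac{\var[X]}{S_t^2}=\sum_{a:\,q_a>0}\frac{q_a^2}{e^{\lambda_a}-1}.
\]
Since $\sum_aq_a^{1-\alpha}\le n^\alpha$ and $\sum_aq_a^{1+\beta}\le1$, we have
\begin{equation}\label{eq:two}
p_{s_-}(a)\ge q_a^{1-\alpha}n^{-\alpha},\qquad p_{s_+}(a)\ge q_a^{1+\beta}.
\end{equation}
We show that the relative variance is $O(\eps^2/C)$ in each case.
\begin{itemize}
\item If $V=N^\alpha$, then $\alpha<1$ and $\lambda_a\ge C(q_a/\eps^2)^{1-\alpha}$. For all $\lambda\ge0$ we have $e^\lambda-1=\Omega(\lambda^{1/(1-\alpha)})$. Thus $e^{\lambda_a}-1=\Omega(Cq_a/\eps^2)$, and the bound follows from $\sum_aq_a=1$.
\item If $V=n^\gamma$, take the geometric mean of the bounds in \eqref{eq:two} with weights $\beta/(\alpha+\beta)$ and $\alpha/(\alpha+\beta)$. This gives $\max\{p_{s_-}(a),p_{s_+}(a)\}\ge q_an^{-\gamma}$. Hence $\lambda_a\ge Cq_a/\eps^2$, and the bound follows as before.
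\item If $V=n^\beta$, then $\beta<1$. The relative variance is at most $\sum_aq_a^{1-\beta}/m\le n^\beta/m=\eps^2/C$.
\end{itemize}
So $X\in(1\pm\eps/2)S_t$ with probability at least $0.9$. The algorithm returns $X$ computed with the estimates in place of the $S_s$. The function $1-e^{-\lambda}$ is increasing and concave and vanishes at $0$, so this changes each term by a factor within $1\pm\eps/10$. Finally, aborting if the Poisson counts total more than $20m$ adds at most $0.1$ to the failure probability.
\end{proof}

\subsection{Lower bound}

\begin{thm}\label{thm:fixedlower}
Any $\eps$-estimate of $S_t$ with exponents in $\Sigma$ needs $\Omega(\min\{n,(N^\nu+V)/\eps^2\})$ samples, even on inputs with positive weights.
\end{thm}

We use pairs of profiles of the following form. The first has at least $n/3$ elements of weight zero. It also has a class $H$ of size $K$, with $\eps^{-2}\le K\le n/10$, which contributes at least $2/5$ of $S_t$. The second moves $D=\lceil6\eps K\rceil\le7\eps K$ elements from the zero class to $H$. This multiplies $S_t$ by at least $1+2.4\eps>(1+\eps)/(1-\eps)$. The two runs of a correct algorithm must therefore have total variation distance at least $1/3$.

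\begin{claim}\label{claim:plant}
Suppose that at most $n/8$ samples have been drawn, containing $d\le K/2$ distinct elements of $H$. Let $p=p_s(H)$ in the first profile. Then the next $s$-sample has divergence $O(\eps^2p(1-p+d/K))$.
\end{claim}
\begin{proof}
Put $x=D/K=O(\eps)$ and apply Lemma \ref{lem:kl}. The zero class keeps at least $n/4$ elements, so its hypothesis holds. The second-stage term for $H$ is at most $2px^2d/K$.

For $s>0$, the zero class is never drawn. The odds of $H$ are multiplied by $1+x$, and the conditional law outside $H$ is unchanged. The $\chi^2$ term is thus $x^2p(1-p)/(1+x)$.

For $s=0$ we have $p=K/n\le1/10$. Both changed classes have size at least $K$ in both profiles. The $\chi^2$ term and the second-stage term of the zero class are then $O(D^2/(nK))=O(x^2p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixedlower}]
Let $m$ be the number of samples and $c$ a sufficiently small constant. We prove the two terms separately.

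{\it The term $N^\nu/\eps^2$.} This is the sum estimation bound of \cite{BT}; we check that it holds for all of $\Sigma$. Let $H$ have weight $1$ and all other elements weight $0$. Then $p_s(H)=1$ for $s>0$, and $p_0(H)=K/n$. Take $K=\lfloor n/10\rfloor$ if $0\notin\Sigma$, and $K=\lceil N^{2/3}/\eps^2\rceil$ otherwise. If $m\le cN^\nu/\eps^2$, then $m\le K/2$, and Claim \ref{claim:plant} bounds the total divergence by
\[
O\Big(\eps^2m\Big(\frac mK+\mathbf 1[0\in\Sigma]\,\frac Kn\Big)\Big)=O(c).
\]
The runs are then at distance below $1/3$.

{\it The term $V/\eps^2$.} We may assume $t\notin\Sigma$. Give the $K$ elements of $H$ weight $K^{-1/t}$. Give one element weight $1$, give $\lfloor n/2\rfloor$ elements weight $n^{-1/t}$, and give the rest weight $0$. Then $H$ contributes $1$ to $S_t\le5/2$. The single heavy element hides $H$ from exponents above $t$, and the many light elements hide it from exponents below $t$:
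\[
p_s(H)\le K^{1-s/t}\le K^{-\beta}\quad(s\ge s_+),\qquad
p_s(H)\le3(K/n)^{1-s/t}\le3(K/n)^\alpha\quad(s\le s_-).
\]
Take $K=\min\{\lceil K_0\rceil,\lfloor n/10\rfloor\}$, where
\[
K_0=\begin{cases}\eps^{-2}&t>\max\Sigma,\\ n&t<\min\Sigma,\\ \max\{\eps^{-2},n^{\alpha/(\alpha+\beta)}\}&\text{otherwise.}\end{cases}
\]
In each case $K=\Theta(K_0)$, and $p_s(H)=O(1/V)$ for all $s\in\Sigma$.

Suppose that $m\le c\min\{n,V/\eps^2\}$. Stop a run once it has seen more than $K/2$ elements of $H$. By Claim \ref{claim:plant}, the stopped runs have divergence $O(m\eps^2/V)=O(c)$. By Markov's inequality, the run on the first profile is stopped with probability $O(m/(VK))=O(c)$. The full runs are therefore at distance $O(\sqrt c)<1/3$.

{\it Positive weights.} In either construction, replace weight $0$ by $\zeta>0$. As $\zeta\to0$, the moments and the class laws of the finitely many samplers converge to those above. The strict inequalities for the moment gap and the distance therefore persist for small $\zeta$.
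\end{proof}

\section{Conclusion}

We determined the sample complexity of moment estimation for any number of adaptively chosen exponents and, in the sublinear range, for any fixed finite set of exponents. The square-root and cube-root bounds for sum estimation begin the sequence $n^{1/(k+1)}$.

Two questions remain. First, our bounds are for constant failure probability, and we have not determined the optimal dependence on it. Second, the lower bound of Section \ref{sec:lower} relies on the weights being unrestricted: they are powers of two whose exponents have $O(\log^2n)$ bits. For polynomially bounded weights, such as the degrees of a graph, the short cooling schedules of \cite{SVV} suggest that the exponent of $n$ could decrease like $1/k^2$.

\end{document}
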